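# Steering Nearly Synchronous Oscillators with One Slowly Varying Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a common, slowly varying parameter can do to $N$ identical, all-to-all coupled phase oscillators. We assume that synchrony changes stability nondegenerately at some parameter value, and that at this value the interaction function has a nondegenerate strict global extremum at zero. For all large $N$, we construct a modulation that takes any nearly synchronous pattern of distinct phases exactly to any other with the same cyclic order. For patterns with the same firing order, fixed widths and bounded ratios between gaps, this takes slow time $O(N)$. We prove a lower bound of the same order, which additional parameters cannot remove. The hypotheses are open, and they hold for the linear interpolation of the two-mode Traub interaction functions tabulated by Park and Ermentrout. The conclusion fails for their $\lambda$–$\omega$ system, and it can fail when the extremum is only local.

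## 1 Introduction

Weak coupling theory reduces a network of limit cycles to equations for the phases [1]. Kurebayashi, Shirasaka and Nakao [2] allowed a parameter of an oscillator to make large, slow excursions, and Park and Ermentrout [3] carried this over to coupled oscillators. In their theory a common modulator acts on phase differences only by changing the interaction function. Their simulations show that this is enough to move a network of model neurons in and out of synchrony.

Such a modulator is a single bounded number, and it cannot address an individual cell. One might therefore expect it to set only collective quantities, such as the order parameter. For sinusoidal interactions there is indeed a strong restriction, since $N-3$ quantities are conserved under every modulation [4, 5]. With richer inputs, designed feedback can produce cluster states [6], and a common current can shape the phase density of a population [7].

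The closest results on controlling each individual come from geometric control theory. Agrachev and Sarychev [8, Theorem 6.6] steer $N$ noninteracting points on a circle between equally ordered configurations, using three inputs of unrestricted sign and size. Agrachev and Letrouit [9] prove controllability for generic families of permutation-equivariant vector fields, when each flow may be run forward and backward. They list pairwise interactions and optimal control as directions for further work. These theorems do not bound the cost in terms of $N$. They also do not apply to the network of [3], whose interaction is prescribed and whose flow cannot be reversed.

In this paper, we show that under the hypotheses in the abstract the modulator can place every oscillator of a large, nearly synchronous network. For patterns with comparable gaps, the worst-case time is of order exactly $N$. At the parameter value where synchrony changes stability, the oscillators can be made to leave the cluster one at a time, travel around the circle and rejoin it. A similar circulation occurs in self-consistent partial synchrony [10]. While one oscillator is away, a suitable pulse of the modulator moves it and has little net effect on the rest. Our lower bound is a discrete form of Denjoy's distortion estimate [11]. Li, Lin and Shen [12] used the same idea to bound the time needed to approximate a map by a flow.

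We first construct the pulse and show that one circulation can make small, exactly prescribed adjustments to all the oscillators. Next, we move oscillators in nested blocks to obtain linear time, and we prove the lower bound. We then examine the two models of [3] and end with the limitations of the construction.

## 2 Methods

### 2.1 A Modulated Network Near a Change of Stability

We consider the phase model of [3, Section 3.4] without noise:
$$
\frac{d\theta_i}{d\tau}=\frac1N\sum_{j=1}^N H(\theta_j-\theta_i,q(\tau)),\qquad i=1,\dots,N. \tag{1}
$$
Here $\tau$ is the slow time, $\theta_i\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and $H$ is smooth on $\mathbb T\times Q$ for a compact interval $Q$. Primes on $H$ denote derivatives in the phase.

A *modulation* is a piecewise smooth function $q:[0,T]\to Q$. A *pattern* is a list of $N$ distinct phases, taken up to a common rotation. We write $T(\theta,\tilde\theta)$ for the infimum of the durations of modulations that take $\theta$ exactly to $\tilde\theta$. All oscillators follow the same time-dependent vector field on $\mathbb T$, so their cyclic order never changes.

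We assume that at some interior point $q_*$ of $Q$:

- **(A1)** $H'(0,q_*)=0$ and $\partial_qH'(0,q_*)\ne0$;
- **(A2)** $H''(0,q_*)\neq0$ and $H'''(0,q_*)\ne0$;
- **(A3)** $H(\phi,q_*)\ne H(0,q_*)$ for every $\phi\neq0$ in $\mathbb T$.

These conditions persist, with a nearby $q_*$, under small smooth perturbations of $H$. By (A1) we can fix $q_\pm\in Q$ and $\sigma\in(0,\pi)$ such that
$$
H'(\phi,q_+)>0>H'(\phi,q_-)\qquad\text{for }|\phi|\le\sigma. \tag{2}
$$
A *volley* is a pattern with $\theta_1<\dots<\theta_N\le\theta_1+\sigma$. Its *width* is $\theta_N-\theta_1$, and its *gaps* are the $N-1$ numbers $\theta_{i+1}-\theta_i$. It is *$M$-regular* if its largest gap is at most $M$ times its smallest.

The letter $C$, and the constants in $O(\cdot)$ and $\asymp$, depend only on $H$, $Q$ and the choices of $q_*,q_\pm,\sigma$.

An oscillator at phase $\theta$ relative to a synchronous cluster of full mass has relative velocity
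$$
v(\theta,u)=H(-\theta,q_*+u)-H(0,q_*+u).
$$
Let $v_0=v(\cdot,0)$ and $v_1=\partial_uv(\cdot,0)$. After reflecting the circle and reversing the labels if necessary, and rescaling time, we have $v_0>0$ away from $0$ and
$$
v_0=\theta^2+\gamma_0\theta^3+O(\theta^4),\qquad v_1=\gamma_1\theta+O(\theta^2),\qquad\gamma_0\gamma_1\ne0. \tag{3}
$$

We use the travel time along $v_0$ as a coordinate $y\in\mathbb R$ on $\mathbb T\setminus\{0\}$. Thus $\theta=\Theta(y)$, where $\Theta'=v_0(\Theta)$ and $\Theta(0)=\pi$. Represent phases in $(-\pi,\pi]$ and write $\langle y\rangle=1+|y|$. Then $\Theta(y)\sim-1/y$ as $y\to\pm\infty$, and $|\Theta(y)|\asymp\langle y\rangle^{-1}$. Since $\partial_y=v_0\partial_\theta$, we have the following rule.

**Decay rule.** If $g$ is smooth on $\mathbb T$ and $g=O(\theta^m)$, then $g\circ\Theta$ and each of its derivatives are $O(\langle y\rangle^{-m})$. Each constant is bounded by a multiple of some $C^k$ norm of $g$.

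### 2.2 The Frame of the Cluster

The cluster is never exactly synchronous, so $v$ is only an approximation. We remove the leading errors by adjusting the frame, the parameter and the clock. For a moving origin $\psi$, put
$$
\vartheta_i=\theta_i-\psi,\qquad \mu=\frac1N\sum_j|\vartheta_j|.
$$

**Lemma 1.** *There are $\bar u,\mu_0>0$ with the following property. Let $u(s),c(s)$ be piecewise smooth, with $|u|\le\bar u$ and $|c-1|\le\frac12$, and choose any initial origin. As long as $\mu<\mu_0$, there are a modulation, an origin $\psi$ and a clock $s$, with $0<d\tau/ds\le2$, such that every $\vartheta_i$ solves*
$$
\frac{d\vartheta}{ds}=c(s)\,v(\vartheta,u(s))+e(\vartheta,s). \tag{4}
$$
*Here $e=e'=e''=0$ at $\vartheta=0$, and $\|e(\cdot,s)\|_{C^k}\le C_k\mu(s)$ for every $k$. The flow of (4) and its spatial derivatives depend continuously on the initial phases and on $(u,c)$.*

*Proof.* Write $q=q_*+\tilde u$, and let $d\psi/d\tau=N^{-1}\sum_jH(\vartheta_j,q)$. Then $d\vartheta_i/d\tau=f(\vartheta_i,\tilde u)$, where
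$$
f(\vartheta,\tilde u)=\frac1N\sum_j\big[H(\vartheta_j-\vartheta,q)-H(\vartheta_j,q)\big].
$$
We have $f(0,\tilde u)=0$, and $f-v=O(\mu)$ in every $C^k$ norm in the two variables.

By (3), the function $u\mapsto v'(0,u)/v''(0,u)$ has derivative $\gamma_1/2\ne0$ at $0$. Hence, for small $\bar u$ and $\mu_0$, the equation
$$
\frac{f'(0,\tilde u)}{f''(0,\tilde u)}=\frac{v'(0,u)}{v''(0,u)}
$$
has a unique solution with $|\tilde u|\le2\bar u$. It is smooth in $(u,\vartheta_1,\dots,\vartheta_N)$, and $\tilde u=u+O(\mu)$. Use this $\tilde u$ and set
$$
\frac{d\tau}{ds}=c\,\frac{v''(0,u)}{f''(0,\tilde u)}=c\,(1+O(\mu)).
$$
Then $(d\tau/ds)f$ and $cv(\cdot,u)$ agree to second order at $0$, which gives (4). The resulting equations for the $\vartheta_i$ are smooth in the phases and in $(u,c)$, which gives the continuity. Along their solution, $q_*+\tilde u$ is a piecewise smooth function of $\tau$. ∎

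We take $\bar u$ so small that $v'(0,\bar u)$ and $v'(0,-\bar u)$ have opposite signs.

### 2.3 A Pulse That Moves One Oscillator

If $e=0$ and $(u,c)=(0,1)$, then equation (4) is $dy/ds=1$. We now perturb this translation so that the net change is concentrated near $y=0$.

**Lemma 2.** *There are $s_0\ge1$ and a smooth family $(u_p,c_p)$ of functions on $[0,s_0]$, defined for small $p=(a,b)\in\mathbb R^2$ and equal to $(0,1)$ at $p=0$, with the following property. The time-$s_0$ map of $d\vartheta/ds=c_pv(\vartheta,u_p)$ is $y\mapsto\Pi_p(y)+s_0$, where*
$$
\Pi_p(0)=a,\qquad \log\Pi_p'(0)=b,\qquad
\big|\partial_y^m(\Pi_p(y)-y)\big|\le\frac{C|p|}{\langle y\rangle^2}\quad(m=0,1,2). \tag{5}
$$

*Proof.* Let $\chi=(v_1/v_0)\circ\Theta$. From (3),
$$
\frac{d\chi}{dy}=\frac{v_0v_1'-v_1v_0'}{v_0}=-\gamma_1(1+\gamma_0\theta)+O(\theta^2).
$$
This is a smooth function on $\mathbb T$, so $\chi''=O(\theta^2)$. As $y\to+\infty$,
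$$
\chi'=-\gamma_1+\gamma_0\gamma_1/y+o(1/y),\qquad
\chi=-\gamma_1y+\gamma_0\gamma_1\log y+o(\log y).
$$
Therefore $1,y,\chi,\chi'$ are linearly independent on $[0,\infty)$, and hence on some interval $[0,s_0]$.

For general $(u,c)$, let $\hat\Pi$ be the time-$s_0$ circle map followed by the flow of $v_0$ for time $-s_0$. It fixes $\theta=0$. Let $\Pi$ be the same map in the coordinate $y$. We consider five numbers: the first three derivatives of $\hat\Pi$ at $\theta=0$, and the values of $\Pi$ and $\log\Pi'$ at $y=0$.

At $(u,c)=(0,1)$, the variation of $\Pi$ in a direction $(\dot u,\dot c)$ is
$$
\dot\Pi(y)=\int_0^{s_0}\big[\dot c(s)+\dot u(s)\chi(y+s)\big]\,ds.
$$
The variation of $\hat\Pi$ is $v_0\dot\Pi$. Expanding $\chi(y+s)$ in $s$, we find that near $\theta=0$ it equals
$$
v_0\int\dot c+v_1\int\dot u-\gamma_1(v_0+\gamma_0\theta^3)\int s\dot u+O(\theta^4).
$$
The cubic Taylor polynomials of $v_0$, $v_1$ and $v_0+\gamma_0\theta^3$ are linearly independent. So the variations of our five numbers are an invertible linear function of
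$$
\int\dot c,\quad\int\dot u,\quad\int s\dot u,\quad\int\chi\dot u,\quad\int\chi'\dot u.
$$
These five functionals are independent. The inverse function theorem, on a suitable five-dimensional space of smooth directions, now gives $(u_p,c_p)$ with the first two properties in (5) and with
$$
\hat\Pi_p(\theta)=\theta+\theta^4g(\theta,p)
$$
near $\theta=0$, where $g$ is smooth and $g(\cdot,0)=0$.

Finally, $\Pi_p(y)-y=\int_\theta^{\hat\Pi_p(\theta)}d\phi/v_0(\phi)$ extends to a smooth function of $(\theta,p)$ that vanishes at $p=0$ and is $O(\theta^2)$. The decay rule gives the last part of (5). ∎

### 2.4 Returning the Cluster

Let $K$ be a large constant. For a *resolution* $\ell\ge1$, define
$$
\Gamma^\pm_\ell(x)=\Theta(\ell(x\pm K)),\qquad|x|\le4.
$$
We say that the network is in the *state* $(x,\ell)$ if its pattern is $(\Gamma_\ell^-(x_i))_{i=1}^N$. Translation in $y$ by $2K\ell$ carries each oscillator around the circle and turns $\Gamma^-_\ell$ into $\Gamma^+_\ell$. To repeat this motion we must get back to $\Gamma^-$.

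For an increasing map $g$, write $\mathcal Ng=g''/g'$, and let $\mathcal Sg=(\mathcal Ng)'-\frac12(\mathcal Ng)^2$ be the Schwarzian derivative. The chain rules are
$$
\mathcal N(f\circ g)=(\mathcal Nf\circ g)\,g'+\mathcal Ng,\qquad
\mathcal S(f\circ g)=(\mathcal Sf\circ g)\,g'^2+\mathcal Sg.
$$
The derivative, $\mathcal N$ and $\mathcal S$ of $\Gamma_\ell^\pm$ are $\ell v_0$, $\ell v_0'$ and $\ell^2(v_0v_0''-\frac12v_0'^2)$, evaluated at $\Gamma^\pm_\ell$. The last bracket is $O(\theta^3)$ by (3). Thus, for large $K$,
$$
(\Gamma^\pm_\ell)'\asymp\frac1{K^2\ell},\qquad
\mp\mathcal N\Gamma^\pm_\ell\asymp\frac1K,\qquad
|\mathcal S\Gamma^\pm_\ell|\le\frac C{K^3\ell}. \tag{6}
$$

**Lemma 3.** *Let $K$ be sufficiently large, let $\ell,\ell'\ge1$, and put $\underline\ell=\min(\ell,\ell')$. A pattern $(\Gamma^+_\ell(x_i))$ with $|x_i|\le3$ can be steered in time at most $CK(\ell+\ell')$ to a state $(E(x),\ell')$. Here the map $E$ is applied to each coordinate, depends continuously on $x$ in $C^2$, and satisfies*
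$$
\|E-\mathrm{id}\|_{C^2[-3,3]}\le\frac C{K^3\underline\ell}.
$$

*Proof.* Put the origin at $\Gamma^+_\ell(0)$ and use Lemma 1 with $c=1$. Let $g_s$ be the map $\Gamma^+_\ell-\Gamma^+_\ell(0)$ followed by the flow of (4). Since $e$ vanishes to second order, $D=g_s'(0)$ and $\nu=\mathcal Ng_s(0)$ satisfy exactly
$$
\frac{dD}{ds}=v'(0,u)D,\qquad\frac{d\nu}{ds}=v''(0,u)D.
$$

First take $u=\bar u$ or $u=-\bar u$ until $D=(\Gamma^-_{\ell'})'(0)$. This takes time $O(1+|\log(\ell'/\ell)|)$. It changes $\nu$ by $O(K^{-2})$, so $\nu$ remains negative and of order $1/K$.

Then take $u=0$. Now $D$ is constant and $d\nu/ds=2D$, so after a time $O(K\ell')$ we have $\nu=\mathcal N\Gamma^-_{\ell'}(0)$. This choice of $u(s)$ does not depend on $x$. Over the two stages,
$$
\int D\,ds\le\frac CK,\qquad\int D^2\,ds\le\frac C{K^3\underline\ell}.
$$

If $f$ denotes the right side of (4), then
$$
\partial_s\mathcal Ng_s=f''(g_s)\,g_s',\qquad\partial_s\mathcal Sg_s=f'''(g_s)\,g_s'^2.
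$$
As long as $|\mathcal Ng_s|\le\frac1{10}$ on $[-3,3]$, we have $g_s'\le2D$. Hence $\mu\le6D<\mu_0$, and
$$
|\mathcal Ng_s|\le C/K,\qquad|\mathcal Sg_s|\le C/(K^3\underline\ell).
$$
For large $K$ these bounds therefore hold to the end.

Let $g$ be the final map and let $\Gamma=\Gamma^-_{\ell'}-\Gamma^-_{\ell'}(0)$. Both vanish at $0$ and have derivative $D(1+O(1/K))$, so $E=\Gamma^{-1}\circ g$ is defined on $[-3,3]$. By construction, $E(0)=0$, $E'(0)=1$ and $\mathcal NE(0)=0$. The chain rules give $\mathcal NE=O(1/K)$ and $\mathcal SE=O(K^{-3}\underline\ell^{-1})$. Gronwall's inequality, applied to $(\mathcal NE)'=\mathcal SE+\frac12(\mathcal NE)^2$, improves the first bound to $\mathcal NE=O(K^{-3}\underline\ell^{-1})$. Integration proves the estimate. Continuity follows from Lemma 1. ∎

### 2.5 Sweeps

A *sweep* consists of one circulation with pulses, followed by a return. It acts on blocks of oscillators, which may be single oscillators.

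**Proposition 4.** *There are $\delta\in(0,1)$, $\Lambda\ge1$ and $n_0\ge3$ such that, for each $A\ge1$, the following holds for all sufficiently large $K$.*

*Let the network be in a state $(x,\ell)$. Let $z_1<\dots<z_n$ lie in $[-1,1]$, with $n\ge n_0$ and $z_{k+1}-z_k\ge\Lambda/\ell$. Suppose that the oscillators are divided into $n$ blocks of at most $2N/n$ members, with $|x_i-z_k|\le1/\ell$ in block $k$. Choose any $\ell'\ge\max(1,\ell/A)$ and any $a_k,b_k\in[-\delta,\delta]$.*

*Then a modulation of duration at most $CK(\ell+\ell')$ leads to a state $(\Psi(x),\ell')$, where $\Psi$ is smooth and increasing on $[-2,2]$ and*
$$
\Psi(z_k)=z_k+a_k/\ell,\qquad\log\Psi'(z_k)=b_k,\qquad|\mathcal N\Psi|\le\ell. \tag{7}
$$

*Proof.* We take $\Lambda\ge2s_0$ and note that the hypotheses imply $\ell\ge\Lambda$. Put $\zeta_k=\ell z_k$, and choose trial values $p_k\in[-2\delta,2\delta]^2$. Apply Lemma 1 for $-K\ell\le s\le K\ell$, starting from $\vartheta_i=\Gamma^-_\ell(x_i)$. Use the pulse with parameter $p_k$ on $[-\zeta_k,-\zeta_k+s_0]$, and use $(u,c)=(0,1)$ at all other times. The pulse intervals are disjoint. Divide the remaining time into intervals of length at most $s_0$.

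We work with $\xi=y-s$, which initially equals $\ell x$. Each time interval $\Delta$ induces a map $R_\Delta$ of $\xi$. If $e$ were zero, this map would be
$$
R^0_\Delta(\xi)=\zeta_k+\Pi_{p_k}(\xi-\zeta_k)
$$
on the $k$th pulse interval, and $R^0_\Delta=\mathrm{id}$ on the other intervals.

*One interval.* In the coordinate $y$, equation (4) reads $dy/ds=cv/v_0+e/v_0$. The $y$-derivative of the first term is a smooth function on $\mathbb T$. So this term is $O(\langle y\rangle)$ and has bounded derivatives of each positive order. By the decay rule, the second term and its derivatives are $O(\mu\langle y\rangle^{-1})$. Thus $\langle y\rangle$ changes by a bounded factor during $\Delta$. Gronwall's inequality for the equation and its first two variational equations gives
$$
\big|\partial_\xi^m(R_\Delta-R_\Delta^0)(\xi)\big|\le C\int_\Delta\frac{\mu(s)}{\langle\xi+s\rangle}\,ds,\qquad m=0,1,2. \tag{8}
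$$

*All intervals.* We show by induction that, at the endpoints of the intervals, every trajectory is within $1$ of its initial value of $\xi$. If this holds up to the start of $\Delta$, then an oscillator of block $k$ has $\langle y\rangle\asymp\langle\zeta_k+s\rangle$ up to the end of $\Delta$. Hence
$$
\mu(s)\le\frac Cn\sum_k\frac1{\langle\zeta_k+s\rangle}\le\frac{C\log n}n<\mu_0
$$
for large $n_0$, and Lemma 1 continues to apply.

We have $\int_{\mathbb R}\langle s\rangle^{-1}\langle s+d\rangle^{-1}ds\le C\langle d\rangle^{-1/2}$. So, along the trajectory that starts at $\xi$, the errors (8) sum to at most
$$
\frac Cn\sum_k\langle\xi-\zeta_k\rangle^{-1/2}\le Cn^{-1/2}.
$$
By (5), the terms $R^0_\Delta-\mathrm{id}$ and their first two derivatives sum, in absolute value, to at most $C\delta\sum_k\langle\xi-\zeta_k\rangle^{-2}\le C\delta$. For small $\delta$ and large $n_0$, this closes the induction.

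By the chain rule, the composition $R$ of all the $R_\Delta$ satisfies
$$
|R-\mathrm{id}|+|\log R'|+|\mathcal NR|\le C(\delta+n^{-1/2}).
$$
On the trajectory that starts at $\zeta_k$, the pulses other than the $k$th contribute only $O(\Lambda^{-2})$. Therefore
$$
\big(R(\zeta_k)-\zeta_k,\ \log R'(\zeta_k)\big)=p_k+O(\Lambda^{-2}+n^{-1/2}).
$$

*Exactness.* At $s=K\ell$ the pattern is $\Gamma^+_\ell(R(\ell x_i)/\ell)$. Lemma 3 leads to the state $(\Psi(x),\ell')$ with $\Psi(x)=E(R(\ell x)/\ell)$. We obtain
$$
|\mathcal N\Psi|\le C\ell\,(\delta+n^{-1/2}+AK^{-3})
$$
and
$$
\mathcal B_k(p):=\big(\ell(\Psi(z_k)-z_k),\ \log\Psi'(z_k)\big)=p_k+O(\Lambda^{-2}+n^{-1/2}+AK^{-3}).
$$
Choose first $\delta$, then $\Lambda$ and $n_0$, and last $K$, so that $|\mathcal N\Psi|\le\ell$ and $\|\mathcal B(p)-p\|_\infty\le\delta$. Only $K$ depends on $A$. The continuous map
$$
p\mapsto p-\mathcal B(p)+(a_k,b_k)_{k=1}^n
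$$
sends the cube $[-2\delta,2\delta]^{2n}$ into itself. By Brouwer's theorem it has a fixed point, and at that point (7) holds. ∎

## 3 Results

We now use sweeps to steer the network and show that the order of the resulting time cannot be improved. We then test the hypotheses on specific models.

### 3.1 Steering the Network

**Theorem 5.** *Assume (A1)–(A3), and let $\sigma$ satisfy (2). There is $N_0$ such that the following hold for every $N\ge N_0$.*

*(a) If two patterns have the same cyclic order and each lies in an arc of length $\sigma$, then some modulation takes the first exactly to the second.*

*(b) For each $M\ge1$ there is $C_M$, independent of $N$, such that any two $M$-regular volleys $\theta,\tilde\theta$ of widths $w,\tilde w$ satisfy*
$$
T(\theta,\tilde\theta)\le C_M\big(N+|\log w|+|\log\tilde w|\big).
$$

*Proof.* We take $N_0=n_0$.

**From volleys to states and back.** Let $f(\theta)=N^{-1}\sum_jH(\theta_j-\theta,q)$. The logarithmic derivative of the distance between two oscillators of a volley is a value of $f'$ on $[\theta_1,\theta_N]$. By (2), $f'$ is uniformly negative there for $q=q_+$ and uniformly positive for $q=q_-$. So the width can be driven monotonically, at an exponential rate, to any value in $(0,\sigma]$. This can be done in forward or in backward time. Meanwhile the logarithm of each ratio gap/width changes at a rate of at most $C$ times the width, so its total change is bounded.

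Given $\ell$, we drive $\theta$ forward and $\tilde\theta$ backward until the width is $\Gamma^-_\ell(1)-\Gamma^-_\ell(-1)$. This gives states $(x,\ell)$ and $(\tilde x,\ell)$, with $x_1=\tilde x_1=-1$ and $x_N=\tilde x_N=1$. In forward time, $\theta$ can be steered to the first, and the second can be steered to $\tilde\theta$. The total time is at most
$$
C\big(|\log w|+|\log\tilde w|+\log(K\ell)\big). \tag{9}
$$
By (6), $x_{i+1}-x_i\asymp(\theta_{i+1}-\theta_i)/w$ uniformly in $K$, $\ell$ and $N$, and likewise for $\tilde x$. It remains to steer $(x,\ell)$ to $(\tilde x,\ell)$.

**Proof of (a).** Suppose first that both patterns are volleys. Take $A=1$, and take $\ell$ so large that all gaps of $x$ and $\tilde x$ are at least $\Lambda/\ell$. The same then holds on the segment from $x$ to $\tilde x$. Proposition 4, with single oscillators as blocks, moves the state along this segment in finitely many sweeps.

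In general, we can label the oscillators so that $\theta$ is a volley. The order of the target in its arc may then be $i+1,\dots,N,1,\dots,i$. Take $\ell$ so large that the gaps of $x$ exceed $L/\ell$, where $L\ge\Lambda$ is large. Run a circulation without pulses and stop at $s=-\ell(x_i+x_{i+1})/2$. As in the proof of Proposition 4, each $\xi$ has changed by at most $1$.

Oscillators $1,\dots,i$ now have $y\le1-L/2$, and hence small positive phases. The others have $y\ge L/2-1$, and hence small negative phases. The pattern has the required order and lies in an arc of length $C/L\le\sigma$. After relabeling, the first case applies.

**Proof of (b).** A sweep moves an oscillator by only a fraction of a gap, so the preceding argument can cost order $N^2$. We avoid this by gathering the oscillators into larger and larger blocks.

The gaps of $x$ and $\tilde x$ lie in $[h,M_1h]$, where $h=1/(CMN)$ and $M_1$ is independent of $N$, $K$ and $\ell$. Put
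$$
n_j=\lfloor N/2^j\rfloor,\qquad h_j=2^jh,\qquad\ell_j=\Lambda/h_j,\qquad0\le j\le J,
$$
where $J$ is the last index with $n_J\ge n_0$. We take $\ell=\ell_0$ in the construction of $x$ and $\tilde x$.

At level $j$, divide the labels into $n_j$ consecutive blocks of $2^j$ members, adding the remainder to the last block. Each block has at most $2N/n_j$ members. Each block of level $j+1$ is the *parent* of two or three blocks of level $j$. The first oscillator $i$ of a block is its *leader*, with *home* $x_i$ and *destination* $\tilde x_i$. At level $j$, the homes are at least $h_j$ apart, and so are the destinations.

Fix
$$
B=2+\frac{8\Lambda}\delta,\qquad\rho=\frac1{2B},\qquad r=\frac\rho{2M_1},\qquad A=\frac4r,
$$
and then fix $K$ as in Proposition 4. We prove the following claim by downward induction on $j$.

*Claim $j$.* Suppose that the resolution is $\ell_j$, that each leader of level $j$ is at its home $z$, and that its block lies in $I=[z,z+\rho h_j]$. Then there is a sequence of sweeps, ending at any prescribed resolution in $[\ell_j,A\ell_j]$, whose composition $\Phi$ sends each of these leaders to its destination and satisfies
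$$
\Phi'(z)=1,\qquad|\mathcal N\Phi|\le B/h_j\quad\text{on each }I.
$$

We will compose maps $\Psi_1,\Psi_2,\dots$, where $|\mathcal N\Psi_m|\le L_m$ on the current image of $I$. For a sweep, $L_m$ is its initial resolution. Let $D_m$ be the derivative at $z$ of the composition that precedes $\Psi_m$. We will arrange that
$$
\sum_mL_mD_m\le\frac B{2h_j}. \tag{10}
$$
By induction on $m$ and the chain rule, each partial composition then has $|\mathcal N|\le B/h_j$ on $I$, and its derivative on $I$ is within a factor $e^{\rho B}<2$ of the value at $z$. In particular, just before $\Psi_m$ the image of $I$ has length at most $2\rho h_jD_m<1/L_m$. So the blocks are narrow enough for Proposition 4, with the leaders as the points $z_k$. We need only check (10), the changes of resolution, and the positions of the leaders.

For $j<J$, put
$$
\ell^*=2\ell_j/r=A\ell_{j+1},\qquad P=\lceil4M_1\Lambda/(r\delta)\rceil.
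$$
In $P$ sweeps at resolution $\ell^*$, a leader can move a distance $2M_1h_j$. Let $\alpha=e^{-m_0\delta}\le\frac12$, where the integer $m_0$ is chosen below. There are five steps.

1. *Shrink.* Make $m_0$ sweeps at resolution $\ell_j$ with $a_k=0$ and $b_k=-\delta$. End at resolution $\ell^*$. The derivative at each leader is now $\alpha$.

2. *Gather.* In $P$ sweeps with $b_k=0$, move each leader in equal steps from $z$ to $\bar z+r(z-\bar z)$, where $\bar z$ is the home of its parent's leader. This is possible because $0\le z-\bar z\le2M_1h_j$ and the leaders stay at least $rh_j\ge\Lambda/\ell^*$ apart. End at resolution $\ell_{j+1}$. The image of $I$ now lies to the right of $\bar z$, within a distance $2rM_1h_j+2\alpha\rho h_j\le\rho h_{j+1}$.

3. *Move the parents.* Apply Claim $j+1$, ending at resolution $\ell^*$. We count this as one map, with $L_m=B/h_{j+1}$. Its derivative on each parent interval lies in $[\frac12,2]$. So each parent now lies in $[\tilde z,\tilde z+h_j]$, where $\tilde z\le1-h_j$ is the destination of its leader. The leaders of level $j$ therefore lie in $[-1,1]$ and are at least $rh_j/2=\Lambda/\ell^*$ apart. Their derivatives lie in $[\alpha/2,2\alpha]$.

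4. *Scatter.* Each leader is within $2M_1h_j$ of its destination. Move it there in $P$ equal steps, and use equal values of $b_k$ in these steps to restore its derivative to $\alpha$. The required separation holds at both ends of the motion, and hence throughout. End at resolution $\ell_j$.

5. *Expand.* Make $m_0$ sweeps with $a_k=0$ and $b_k=\delta$. End at the prescribed resolution.

Steps 1 and 5 contribute at most $2\ell_j/(1-e^{-\delta})\le4\Lambda/(\delta h_j)$ to (10). Steps 2–4 contribute at most
$$
2\alpha\Big(2P\ell^*+\frac B{h_{j+1}}\Big)=\frac{\alpha\,(8P\Lambda/r+B)}{h_j}.
$$
This is at most $1/h_j$ if $m_0$ is large, independently of $j$ and $N$. So (10) holds.

For $j=J$, we replace steps 2–4 by $\lceil2\ell_J/\delta\rceil$ sweeps at resolution $\ell_J$, with $b_k=0$, which move the leaders in equal steps to their destinations. Since $N/2^J<2n_0$, the resolution $\ell_J$ is bounded independently of $N$. Again a fixed large $m_0$ gives (10). This proves the claim for every $j$.

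At level $0$ the blocks are single oscillators, so Claim $0$ takes $x$ exactly to $\tilde x$. Apart from its one use of Claim $j+1$, level $j$ uses at most $C_M$ sweeps, at resolutions at most $A\ell_j$. The total duration is therefore at most $C_M\sum_j\ell_j\le C_MN$, after enlarging $C_M$. Adding (9) proves (b). ∎

### 3.2 A Matching Lower Bound

The next result does not use (A1)–(A3), and $q$ may range over a compact set of any dimension. For a pattern $\theta_1<\dots<\theta_N<\theta_1+2\pi$, let
$$
\beta_i(\theta)=\log\frac{\theta_{i+2}-\theta_{i+1}}{\theta_{i+1}-\theta_i},\qquad1\le i\le N-2.
$$

**Theorem 6.** *Let $N\ge3$ and $V=\max_q\int_0^{2\pi}|H''(\phi,q)|\,d\phi>0$. Any two such patterns satisfy*
$$
T(\theta,\tilde\theta)\ge\frac1V\sum_{i=1}^{N-2}|\beta_i(\theta)-\beta_i(\tilde\theta)|. \tag{11}
$$
*To each word in $\{1,2\}^{N-1}$, assign a target of any width whose gaps are proportional to the letters. For every starting pattern, all but a fraction $e^{-(N-2)/8}$ of the words require time at least $(N-2)\log2/(8V)$.*

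*Proof.* With $f(\theta)=N^{-1}\sum_jH(\theta_j-\theta,q)$, the logarithmic derivative of the $i$th gap is $f'(\eta_i)$ for some $\eta_i$ in that gap. Hence
$$
\sum_i\Big|\frac{d\beta_i}{d\tau}\Big|=\sum_i|f'(\eta_{i+1})-f'(\eta_i)|\le\int_0^{2\pi}|f''|\le V.
$$
Integration gives (11).

For a uniformly random word, the numbers $|\beta_i(\tilde\theta)|$ are independent and uniform on $\{0,\log2\}$. For each $i$, one of these two values differs from $|\beta_i(\theta)|$ by at least $\frac12\log2$. By Hoeffding's inequality, that value occurs for at least a quarter of the indices, except with probability at most $e^{-(N-2)/8}$. ∎

Thus, under (A1)–(A3), for fixed $M\ge2$ and fixed $w\in(0,\sigma]$,
$$
c_1N\le\sup T(\theta,\tilde\theta)\le c_2N\qquad(N\ge N_0),
$$
where the supremum is over $M$-regular volleys of width $w$, and $c_1,c_2>0$ do not depend on $N$. Additional bounded modulators can improve only the constant.

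### 3.3 Lambda-Omega System and a Second Obstruction

For the $\lambda$–$\omega$ oscillators of [3], with their diffusive coupling,
$$
H(\phi,q)=(1-\kappa q)\sin\phi+(q+\kappa)(\cos\phi-1).
$$
If $\kappa\ne0$ and $q_*=1/\kappa$ is interior to $Q$, then every hypothesis holds except $H'''(0,q_*)\neq0$. The numbers $e^{i\theta_j}$ solve a common Riccati equation, so their cross-ratios are conserved [4, 5]. Theorem 5(a) therefore fails for every $N\ge4$, and the condition on $H'''$ cannot be dropped.

Nor can we drop (A3). Consider
$$
H(\phi,q)=q\sin\phi+(1-\cos\phi)(\eta+\sin\phi),\qquad|q|\le\eta.
$$
For $\eta>0$ this satisfies (A1) and (A2) at $q_*=0$. The function $(1-\cos\phi)\sin\phi$ is strictly increasing on $[-\frac12,\frac12]$, and its third derivative is positive there. So, for small $\eta$ and all $q$, we have $H'''>0$ on this interval and $H(\phi-\frac12,q)<H(\phi,q)$ for $0\le\phi\le\frac12$.

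The second inequality shows that a width of at most $\frac12$ can never grow beyond $\frac12$. The first then gives $f'''<0$ on $[\theta_1,\theta_N]$. In terms of the third divided difference of $f$,
$$
\frac d{d\tau}\log\frac{(\theta_3-\theta_2)(\theta_4-\theta_1)}{(\theta_2-\theta_1)(\theta_4-\theta_3)}
=(\theta_3-\theta_1)(\theta_2-\theta_4)\,f[\theta_1,\theta_2,\theta_3,\theta_4]>0.
$$
No modulation can decrease this cross-ratio, so Theorem 5(a) again fails for every $N\ge4$.

### 3.4 Traub Model with Adaptation

Park and Ermentrout tabulate two Fourier modes of the Traub interaction function at two values of the M-current conductance $q$. With their sign convention for the sine terms,
$$
H(\phi,q)=a_0+a_1\cos\phi+a_2\cos2\phi-b_1\sin\phi-b_2\sin2\phi.
$$
They extend the sine coefficients linearly to $Q=[0.1,0.5]$. We do the same for all the coefficients (see the Appendix).

The function $H'(0,q)=-(b_1+2b_2)$ is then linear, with slope about $8.15$, and it vanishes at $q_*\approx0.370$. This gives (A1). At that value $a_1\approx-8.24$, $a_2\approx-1.04$ and $b_2\approx1.14$. Since $b_1=-2b_2$ there,
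$$
H(\phi,q_*)-H(0,q_*)=(1-\cos\phi)\big[-a_1-2a_2(1+\cos\phi)+2b_2\sin\phi\big].
$$
The bracket exceeds $5$ for every $\phi$, which gives (A3) and $H''(0,q_*)>0$. Finally, $H'''(0,q_*)=6b_2\ne0$.

Theorems 5 and 6 thus apply to this phase model. Its second sine coefficient supplies the one hypothesis that the $\lambda$–$\omega$ system lacks.

### 3.5 Patterns Far from Synchrony

The restriction to a short arc can be removed when the network synchronizes and desynchronizes by itself at suitable parameter values. For example, let
$$
H(\phi,q)=q\sin\phi+(1-q^2)(1-\cos\phi)\big(1+\tfrac12\sin\phi\big),\qquad Q=[-1,1].
$$
This has two modes and satisfies (A1)–(A3) at $q_*=0$. At $q=1$, equation (1) is the Kuramoto model with identical frequencies, for which almost every solution tends to synchrony [4]. At $q=-1$ it is the same model in reversed time.

So almost every pattern can be steered into an arc of length $\sigma$, and almost every pattern can be reached from such an arc. By Theorem 5(a), for $N\ge N_0$ there is a set of patterns of full measure in which *any two with the same cyclic order can be steered exactly to one another*.

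### 3.6 The Full Network

Consider
$$
\frac{dX_i}{dt}=F(X_i,q(\epsilon t))+\frac\epsilon N\sum_jG(X_j,X_i).
$$
Suppose that $F$ and $G$ are smooth, and that $F$ has a smooth family of exponentially stable limit cycles $U(\theta,q)$ with frequency $\omega(q)>0$. Let $Z$ be the adjoint solution with $Z\cdot\partial_\theta U=1$. The interaction function is
$$
H(\phi,q)=\frac1{2\pi}\int_0^{2\pi}Z(\theta,q)\cdot G\big(U(\theta+\phi,q),U(\theta,q)\big)\,d\theta.
$$

**Corollary 7.** *Suppose that this $H$ satisfies (A1)–(A3). Fix $N\ge N_0$, a modulation of duration $T$ given by Theorem 5, and a tolerance. Then there is a smooth modulation of the same duration with the following property. For all sufficiently small $\epsilon$, the full network, started on the limit cycle in the initial pattern, has the target phase differences within that tolerance at time $T/\epsilon$.*

*Proof.* Approximate the modulation in $L^1$ by a smooth $Q$-valued function. By Gronwall's inequality, the endpoint of (1) changes as little as we wish.

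For this smooth function, exponential stability keeps each $X_i$ within $O(\epsilon)$ of the moving cycle. As in [2, 3], the asymptotic phases then satisfy
$$
\frac{d\theta_i}{dt}=\omega(q)+\epsilon Z(\theta_i,q)\cdot\Big[\frac1N\sum_jG\big(U(\theta_j,q),U(\theta_i,q)\big)-\partial_qU(\theta_i,q)\frac{dq}{d\tau}\Big]+O(\epsilon^2).
$$
We regard $\theta_1$ as the fast angle, and $\tau$ and the phase differences as slow variables. For one fast angle with nonvanishing frequency, the slow variables stay within $O(\epsilon)$ of the averaged solution for times $O(1/\epsilon)$ [13, §17]. The average of the $\partial_qU$ term is the same for every $i$, so the averaged phase differences obey (1). ∎

## 4 Discussion

The simulations in [3] use the loss of stability of synchrony to raise and lower the order parameter. Theorem 5 shows that, under (A1)–(A3), the same transition gives control of all $N-1$ phase differences of a large, nearly synchronous network. The modulation need not be large. We may replace $Q$ by any interval around $q_*$, at the price of changing $\sigma$, $N_0$ and the constants.

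For a symmetric pair, only the odd part of $H$ matters. In our construction the even part is essential, because it carries the oscillators around the circle. A truncation to sine terms never satisfies (A3), so it would hide this mechanism.

The results have several limitations. We have not estimated $N_0$, so we make no claim about the network of 51 cells simulated in [3]. We checked the hypotheses for the interpolated Fourier data, and not for the exact interaction function of the Traub equations. The modulation is computed from the exact initial pattern, and the oscillators are identical and free of noise. In Corollary 7 the admissible $\epsilon$ depends on $N$ and on the modulation.

For very unequal gaps we prove reachability but do not find the optimal time. It would be interesting to know whether the sums $\sum_i|\beta_i|$ of the two patterns, together with $N$ and the logarithms of the widths, always bound that time up to a constant factor.

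## 5 Conclusion

Under three open conditions on the interaction function, one common slow parameter steers a large network of identical phase oscillators between any two nearly synchronous patterns with the same cyclic order. No modulation can change that order. For volleys of fixed width with comparable gaps, the cost is a bounded amount of slow time per oscillator, and this rate is optimal up to a constant factor.

## Appendix: Fourier Coefficients

The first two rows are rounded from the table in [3]. The last row is their linear extension to $q_*$. The coefficient $a_0$ does not affect phase differences.

| $q$ | $a_1$ | $a_2$ | $b_1$ | $b_2$ |
|---|---|---|---|---|
| $0.1$ | $-3.3248$ | $-0.2554$ | $0.7214$ | $0.7383$ |
| $0.3$ | $-6.9731$ | $-0.8369$ | $-1.5028$ | $1.0349$ |
| $q_*\approx0.3695$ | $-8.242$ | $-1.039$ | $-2.276$ | $1.138$ |
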